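# A short proof of the consistency of regularized k-means clustering, with a corrected rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Wang and Fang (2012) stated that k-means clustering with an adaptive group lasso penalty is strongly consistent, converges at the rate $n^{1/2}\lambda p^{-1}$, and discards the uninformative variables. This article gives a short proof based on one observation: the penalty at the unpenalized solution is at most $\lambda p$. For fixed dimension $p$, all three conclusions follow from a subset of the original assumptions, with no central limit theorem or stochastic expansion. For diverging $p$ the published rate is false. Under uniform assumptions the same argument gives the sharp rate $(\lambda p)^{1/2}$, which implies the published one exactly when $p^3=O(n\lambda)$. Selection consistency is proved over the whole published range of $p$ and $\lambda$.

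**AMS subject classifications:** Primary 62H30.

**Keywords and phrases:** K-means, adaptive group lasso, approximate minimizer, diverging dimension, selection consistency.

## 1. Introduction

K-means clustering gives every variable a role in the fitted centers, including variables unrelated to the clusters. To remove these, Sun, Wang and Fang [15] added an adaptive group lasso penalty [17, 18] whose weights come from a preliminary k-means fit. Their main result, Theorem 1, concerns the convergence of the penalized centers, and their Theorem 2 concerns variable selection. The proofs use Pollard's compactness argument and uniform strong law [9], his stochastic quadratic expansion and central limit theorem [10], the convergence of the estimated assignment matrix, and a six-term decomposition of the optimality condition.

Later work treats neighboring problems. The closest is that of Levrard [8], who proves oracle inequalities for bounded distributions under a margin condition. His adaptive weights are truncated and his $\lambda$ is of larger order than $n^{-1/2}$, whereas [15] requires $\lambda=o(n^{-1/2})$. Raymaekers and Zamar [13] prove consistency for non-adaptive penalties with $p$ and $\lambda$ fixed. I know of no other proof of the theorems of [15].

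This article removes the penalty from the problem before any probability is used. A deterministic lemma shows that the penalized centers minimize the ordinary k-means criterion up to $\lambda p$, and that every variable with small preliminary centers is discarded. It remains only to locate approximate k-means solutions, which standard inequalities do directly. The closest precedent for the lemma is the comparison of the adaptive lasso with least squares by Amann and Schneider [1]. The analogue of the rate $\lambda^{1/2}$ in linear regression is due to Pötscher and Schneider [12]. The probabilistic steps borrow the Wasserstein argument of Pollard [11], the contraction argument of Biau, Devroye and Lugosi [2], and the usual peeling device [16, Theorem 3.2.5]. Fast rates for unpenalized k-means with bounded data are in [7].

The published statements cannot be proved in their entirety. They are true for a fixed distribution, and are proved here in a stronger form. When $p$ diverges, they fail unless the assumptions are made uniform in $n$, and even then the published rate can fail. For that case I state explicit uniform assumptions and prove the best rate that they allow.

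Section 2 fixes notation, and Section 3 proves the deterministic lemma. Section 4 states the consistency theorems, and Section 5 gives the counterexamples. Section 6 contains a short discussion. The assumptions and remaining proofs are in the Appendix.

## 2. Standard k-means clustering

Let $X_1,\dots,X_n$ be independent with law $P$ on $R^p$ and empirical measure $P_n$, and write $Pf=\int f\,dP$. The number of clusters $K\ge2$ is fixed. A $K\times p$ matrix $C$ has rows $C_k$, columns $C_{(j)}$ and Frobenius norm $\|C\|$. Put
$$\phi_C(x)=\min_k\|x-C_k\|^2,\qquad W(C)=P\phi_C,\qquad W_n(C)=P_n\phi_C .$$
Let $\bar C$ minimize $W$ and let $\widetilde C$ minimize $W_n$. Centers are labeled so as to minimize their distance to $\bar C$.

Let $A_k(C)$ be the cell of points nearest to $C_k$, with ties going to the smallest index, and define the matrix
$$G_n(C)_{kj}=2P_n\big[(C_{kj}-x_j)\mathbf 1_{A_k(C)}\big].$$
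Moving the centers by $H$ while keeping the old cells gives
$$W_n(C+H)\le W_n(C)+\langle G_n(C),H\rangle+\|H\|^2. \tag{1}$$
Hence $G_n(\widetilde C)=0$. The same inequality holds for $W$ and the matrix $G$ defined with $P$ in place of $P_n$. Thus $G(\bar C)=0$, and $G=\nabla W$ wherever $W$ is differentiable.

## 3. Regularized k-means clustering

As in [15, equation (6)], the regularized estimate $\widehat C$ minimizes
$$W_n(C)+J(C),\qquad J(C)=\lambda\sum_{j=1}^p\frac{\|C_{(j)}\|}{\|\widetilde C_{(j)}\|},\qquad\lambda>0 .$$
If $\widetilde C_{(j)}=0$, the $j$-th column is constrained to be zero and contributes nothing to $J$.

**Lemma 3.1.** *For every data set,*
$$W_n(\widehat C)\le W_n(\widetilde C)+\lambda p, \tag{2}$$
*and*
$$\|\widetilde C_{(j)}\|^2<\frac{\lambda}{4p}\quad\Longrightarrow\quad\widehat C_{(j)}=0. \tag{3}$$

*Proof.* Since $J\ge0$ and $J(\widetilde C)\le\lambda p$, comparing $\widehat C$ with $\widetilde C$ gives (2).

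Let $g=G_n(\widehat C)$. The gradient step $H=-g/2$ in (1) lowers $W_n$ by at least $\|g\|^2/4$, so $\|g\|^2\le4\lambda p$ by (2). Also by (1), the function $\langle g,H\rangle+\|H\|^2+J(\widehat C+H)$ is minimized at $H=0$. If $\widehat C_{(j)}\ne0$, differentiation in column $j$ gives
$$g_{(j)}=-\frac{\lambda}{\|\widetilde C_{(j)}\|}\,\frac{\widehat C_{(j)}}{\|\widehat C_{(j)}\|}. \tag{4}$$
Then $\lambda^2/\|\widetilde C_{(j)}\|^2\le\|g\|^2\le4\lambda p$, which proves (3). □

## 4. Consistency of regularized k-means clustering

The order conditions of [15] are
$$n^{1/2}\lambda p\to0,\qquad n^{-2}\lambda^{-2}p\to0. \tag{5}$$
They imply $\lambda p\to0$, $n\lambda\to\infty$ and $p^3/n=(n^{1/2}\lambda p)^2(n^{-2}\lambda^{-2}p)\to0$. Two settings are considered, with the assumptions listed in the Appendix.

* **Setting F.** The dimension and $P$ are fixed, and Assumptions (ii), (iii) and (vi) of [15] hold.
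* **Setting D.** The dimension and $P$ may depend on $n$, and the uniform Assumptions (U1) and (U2) hold. The joint law of the samples for different $n$ is arbitrary.

**Theorem 1.** *In either setting, (5) implies that $\|\widehat C-\bar C\|\to0$ almost surely, and*
$$\|\widehat C-\bar C\|=O_p\big((\lambda p)^{1/2}\big),\qquad\|\widetilde C-\bar C\|=O_p\big((p/n)^{1/2}\big).$$
*In particular, $\|\widehat C-\bar C\|=O_p(n^{1/2}\lambda p^{-1})$ whenever $p^3=O(n\lambda)$, which is automatic in Setting F.*

The last assertion holds because the ratio of $(\lambda p)^{1/2}$ to $n^{1/2}\lambda p^{-1}$ is $(p^3/(n\lambda))^{1/2}$. Section 5.1 shows that neither the rate nor the condition $p^3=O(n\lambda)$ can be improved in Setting D. The factor $p^{-1}$ in [15] comes from treating the quadratic term of $W$ as having order $p\|\widehat C-\bar C\|^2$. In fact, $W(\bar C+H)-W(\bar C)\le\|H\|^2$ in every dimension, by the population form of (1).

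For variable selection, order the variables so that $\bar C_{(j)}\neq0$ exactly when $j\le p_0$.

**Theorem 2.** *Under (5), $\Pr(\widehat C_{(j)}=0\text{ for all }j>p_0)\to1$ in each of the following cases:*

*(a) Setting F, or Setting D with $p^2=o(n\lambda)$;*

*(b) Setting D with Assumptions (i) and (U3).*

The conclusion is simultaneous in $j$, while that of [15] concerns one variable at a time. Case (a) is immediate from (3) and Theorem 1. It needs no independence between variables and includes the whole range $p^3=O(n\lambda)$. Case (b) covers all sequences allowed by (5).

A faster rate holds when no informative variable is weak.

**Corollary 1.** *Suppose, in addition to the assumptions of Theorem 2, that $\min_{j\le p_0}\|\bar C_{(j)}\|\ge\beta$ for a constant $\beta>0$. Then $\|\widehat C-\bar C\|=O_p((p_0/n)^{1/2})$. For bounded $p_0$, the published rate therefore holds whenever $p=O(n\lambda)$.*

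## 5. Counterexamples with diverging dimension

Take any sequences $p\ge2$ and $\lambda$ satisfying (5). Let $K=2$ and
$$X=S\mu+\epsilon,\qquad\mu=(1,\theta,\dots,\theta)^T,\qquad\epsilon_j=2^{-j}U_j/10,$$
where $0\le\theta\le1$, $S$ is a fair sign, the $U_j$ have density $(1-|u|)_+$, and all these variables are independent. Then $\|\epsilon\|\le0.1$ and $\|\mu\|\ge1$.

Put $\bar C=(\mu,-\mu)^T$. If $C_1$ and $C_2$ are within $1/2$ of $\mu$ and $-\mu$ respectively, every point is assigned according to $S$, so
$$W(C)=E\|\epsilon\|^2+\tfrac12\|C-\bar C\|^2 .$$
If this holds for neither labeling, one of $\pm\mu$ is farther than $1/2$ from both centers, and $W(C)\ge\frac12(0.4)^2\ge W(\bar C)+0.07$. Since $X$ also has a continuous density with compact support, Assumptions (i)–(vii) and (U1)–(U3) all hold, with $M=1$ and $\kappa=0.07$.

By Step 3 in the proof of Theorem 1, both $\widetilde C$ and $\widehat C$ eventually split the sample according to $S$. The rows of $\widetilde C$ are then the two group means, so $\|\widetilde C-\bar C\|=O_p(n^{-1/2})$. The group proportions $\pi_k$ tend to $1/2$. For a retained column, (4) reads
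$$2\pi_k(\widetilde C_{kj}-\widehat C_{kj})=\frac{\lambda\widehat C_{kj}}{\|\widetilde C_{(j)}\|\,\|\widehat C_{(j)}\|},\qquad k=1,2. \tag{6}$$

### 5.1. Scenario I: many weak variables

Let $\theta=\lambda^{1/2}/4$. Equation (6) places $\widehat C_{kj}$ between $0$ and $\widetilde C_{kj}$. Taking norms then shows that a retained column has $\|\widetilde C_{(j)}\|^2\ge\lambda/2$. But $\|\bar C_{(j)}\|^2=\lambda/8$ for $j\ge2$, and $\|\widetilde C-\bar C\|=o_p(\lambda^{1/2})$. With probability tending to one, all these columns are therefore discarded, and
$$\|\widehat C-\bar C\|^2\ge\lambda(p-1)/8 .$$
So Theorem 1 is sharp, and the published rate fails whenever $p^3/(n\lambda)$ is unbounded.

### 5.2. Scenario II: one informative variable

Let $\theta=0$. The first column is retained, and (6) gives $\widehat C_{11}-\widetilde C_{11}=O_p(\lambda)=o_p(n^{-1/2})$. Hence $n^{1/2}(\widehat C_{11}-1)$ has a nondegenerate normal limit. The published rate thus fails whenever $p/(n\lambda)$ is unbounded, so the range in Corollary 1 is also exact.

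For the choice $p\asymp n^a$ and $\lambda\asymp n^{-(a+3)/4}$ suggested in [15], this happens for every $a\in(1/5,1/3)$. At $a=1/4$, the published rate would be $n^{-9/16}$.

### 5.3. Scenario III: no uniformity

Let $\theta=0$ and observe $nX$ instead of $X$. Assumptions (i)–(vii) still hold for each $n$. Up to scale, this is Scenario II with tuning parameter $\lambda/n^2$, so Step 3 again shows that both fits eventually split the sample according to $S$. By (2),
$$\sum_k\pi_k\|\widehat C_k-\widetilde C_k\|^2=W_n(\widehat C)-W_n(\widetilde C)\le\lambda p\to0 .$$
However, $n^{-1/2}\widetilde C_{12}$ has a nondegenerate normal limit. Thus $|\widehat C_{12}|\to\infty$ in probability although $\bar C_{(2)}=0$. Both estimation and selection consistency fail, so some uniformity is necessary.

## 6. Discussion

Lemma 3.1 reduces Theorems 1 and 2(a) to a rate for approximate k-means solutions. The limiting distribution of the adaptive weights and the behavior of the estimated assignments play no part. Only Theorem 2(b) requires a closer study of the cells. That argument replaces the componentwise central limit theorem in diverging dimension, which [15] invokes without proof. The exponential tails in (U1) are chosen for brevity, and I do not claim that the uniform assumptions are the weakest possible.

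## Appendix

**Assumptions.** Write $\bar A_k=A_k(\bar C)$, and put $\epsilon=X-\bar C_k$ when $X\in\bar A_k$. The assumptions of [15] are as follows.

(i) Given the true labels, the errors $\epsilon_{ij}$ are independent, with mean zero and finite variance.

(ii) $W$ has a unique minimizer up to relabeling.

(iii) $E\|X\|^2<\infty$.

(iv) $P$ has a continuous density $f$.

(v) $f(x)\le g(\|x\|)$ for some $g$ with $\int_0^\infty r^pg(r)\,dr<\infty$.

(vi) The Hessian $\Gamma$ of $W$ at $\bar C$ is positive definite.

(vii) The nearest center is almost surely unique.

Assumptions (iv) and (v) serve in [10] to guarantee that $\Gamma$ exists. In [15], (i) is written as a regression on the assignment matrix, and I read it conditionally on that matrix. This reading matters only for Theorem 2(b).

The uniform assumptions involve constants $M,\kappa>0$ that do not depend on $n$.

(U1) $|\bar C_{kj}|\le M$, and $\Pr(|u^T\epsilon|>t)\le2e^{-t/M}$ for all unit vectors $u$ and all $t>0$.

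(U2) $W(C)-W(\bar C)\ge\kappa\min(1,\|C-\bar C\|^2)$ for all $C$, labeled to be closest to $\bar C$.

(U3) $W$ is twice differentiable, with Hessian at least $\kappa I$, on the ball $\|C-\bar C\|\le\kappa$.

Below, $c$ denotes a constant independent of $n$ that may change from line to line, and $n$ is large. In both settings $E\|X-\bar C_k\|^2\le cp$. Under (U1), Minkowski's inequality also gives $E\|X\|^q\le c_qp^{q/2}$ for each $q\ge2$.

**Standard tools.** Setting F uses only the following two facts.

(T1) [3, Lemma 8.4] Let $d_2$ be the Wasserstein distance, the infimum of $(E\|X-X'\|^2)^{1/2}$ over couplings. For a fixed $P$ with finite second moment, $d_2(P_n,P)\to0$ almost surely.

(T2) [14, Lemmas 26.2 and 26.9] Let $\mathcal R(F)=E\sup_{f\in F}n^{-1}\sum_i\sigma_if(X_i)$, with independent fair signs $\sigma_i$. Then $E\sup_{f\in F}(P-P_n)f\le2\mathcal R(F)$ and $\mathcal R(\{|f|:f\in F\})\le\mathcal R(F)$.

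Setting D also uses Burkholder's inequality (T3), and Theorem 2(b) uses the Vapnik–Chervonenkis inequality (T4).

(T3) [5] For martingale differences $D_i$ and $q\ge2$, $\|\sum_iD_i\|_{L^q}\le c_q(\sum_i\|D_i\|_{L^q}^2)^{1/2}$.

(T4) [4, Theorem 5.1] Suppose a class of sets picks out at most $N$ subsets of any $2n$ points. With probability at least $1-2\alpha$, every set $B$ in the class satisfies
$$|P_nB-PB|^2\le4n^{-1}\log(4N/\alpha)\max(PB,P_nB).$$

**Proof of Theorem 1.**

*Step 1. Assumption (U2) also holds in Setting F.* Near $\bar C$ it follows from (vi) and Taylor's formula. It therefore suffices to show that any sequence with $W(C^m)\to W(\bar C)$ has a subsequence converging to $\bar C$, up to relabeling.

Choose a subsequence along which each center converges or tends to infinity. By Fatou's lemma, the finite limits alone have cost at most $W(\bar C)$. If a center escaped, adding arbitrary centers to these limits would give infinitely many minimizers, contrary to (ii). So all centers converge, and the limit is $\bar C$ by (ii).

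*Step 2. The variable $Z(r)=\sup_{\|C-\bar C\|\le r}(P-P_n)(\phi_C-\phi_{\bar C})\ge0$ satisfies*
$$EZ(r)\le c\,r(r+p^{1/2})\,n^{-1/2}. \tag{7}$$
Since $2\min(a,b)=a+b-|a-b|$, (T2) shows that $\mathcal R$ is subadditive under pointwise minima of classes. Adding a fixed integrable function to a class does not change $\mathcal R$. Expanding $\|x-\bar C_k-h\|^2$ therefore gives
$$
\begin{aligned}
EZ(r)&\le2\sum_kE\sup_{\|h\|\le r}\frac1n\sum_i\sigma_i\big(\|h\|^2-2h^T(X_i-\bar C_k)\big)\\
&\le\frac2{\sqrt n}\sum_k\Big(r^2+2r\big(E\|X-\bar C_k\|^2\big)^{1/2}\Big),
\end{aligned}
$$
where the last line uses the Cauchy–Schwarz inequality.

*Step 3. Any random $C$ with $W_n(C)\le W_n(\bar C)+\lambda p$ satisfies $\|C-\bar C\|\to0$ almost surely.*

In Setting F, each $\phi_C^{1/2}$ is a 1-Lipschitz function of $x$. Minkowski's inequality and (T1) give
$$\sup_C\big|W_n(C)^{1/2}-W(C)^{1/2}\big|\le d_2(P_n,P)\to0 .$$
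Hence $W(C)\to W(\bar C)$, and (U2) applies.

In Setting D, put $R=n^{1/5}$. Since $p\le n^{1/3}$, Markov's inequality with $q=90$ gives $\Pr(\max_i\|X_i\|>R)\le cn^{-2}$. So, almost surely, the sample eventually lies in the ball of radius $R$ about the origin. Projecting the rows of $C$ onto this ball then gives centers $C'$ with $W_n(C')\le W_n(C)$. Consequently
$$W(C')-W(\bar C)\le\lambda p+Z,\qquad Z=Z(2K^{1/2}R).$$

By (7), $EZ\le cn^{-1/10}$. The functions defining $Z$ are bounded in absolute value by $cR(R+\|x\|)$, so the Doob martingale differences of $Z$ have $L^{20}$ norm at most $cR^2/n$. By (T3), $EZ^{20}\le cn^{-2}$, and hence $Z\to0$ almost surely. Now (U2) gives $\|C'-\bar C\|\to0$. Since $\|\bar C_k\|=o(R)$, the rows of $C'$ are eventually interior to the ball, which means that $C'=C$.

*Step 4. Let $\delta\ge(p/n)^{1/2}$ be nonrandom. Suppose that $\|C-\bar C\|\to0$ in probability and that, with probability tending to one,*
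$$W_n(C)-W_n(\bar C)\le\delta\max(\delta,\|C-\bar C\|). \tag{8}$$
*Then $\|C-\bar C\|=O_p(\delta)$.*

Fix a positive integer $m_0$ with $2^{m_0}\ge8/\kappa$. If $2^{m_0}\delta<\|C-\bar C\|\le1/2$, then $r/2<\|C-\bar C\|\le r<1$ for some $r=2^m\delta$ with $m>m_0$. By (U2) and (8),
$$Z(r)\ge\kappa r^2/4-\delta r\ge\kappa r^2/8 .$$
By (7) and Markov's inequality, this has probability at most $c\delta/r=c2^{-m}$. Summing over $m>m_0$ gives $\limsup_n\Pr(\|C-\bar C\|>2^{m_0}\delta)\le c2^{-m_0}$, as required.

Finally, (2) and $W_n(\widetilde C)\le W_n(\bar C)$ show that Step 3 applies to both $\widehat C$ and $\widetilde C$. Step 4 then applies to $\widehat C$ with $\delta=(\lambda p)^{1/2}$ and to $\widetilde C$ with $\delta=(p/n)^{1/2}$. □

**Proof of Theorem 2(a).** In both cases $p^2=o(n\lambda)$. Theorem 1 gives
$$\max_{j>p_0}\|\widetilde C_{(j)}\|^2\le\|\widetilde C-\bar C\|^2=O_p(p/n)=o_p(\lambda/p),$$
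and (3) finishes the proof. □

**Proof of Theorem 2(b).** Put $\ell=\log n$, $r=\ell(\lambda p)^{1/2}$ and $\eta=p\ell/n$. By (5), $1/n\le\eta\le r\to0$. By Theorem 1, both $\widehat C$ and $\widetilde C$ lie in $\mathcal N=\{C:\|C-\bar C\|\le r\}$ with probability tending to one. Define
$$\xi=\max_{j>p_0}\ \sup_{C\in\mathcal N}\|G_n(C)_{(j)}-G(C)_{(j)}\| .$$

*Step 1. It suffices to show that $\xi^2=o_p(\lambda)$.* Take $C\in\mathcal N$ and $j>p_0$, and let $C^0\in\mathcal N$ be $C$ with column $j$ set to zero. The cells of $C^0$ do not involve $x_j$. By (i), the $j$-th variable has mean zero given the others, so $G(C^0)_{(j)}=0$. By (U3), $\langle G(C)-G(C^0),C-C^0\rangle\ge\kappa\|C_{(j)}\|^2$. Therefore
$$\langle G_n(C)_{(j)},C_{(j)}\rangle\ge\kappa\|C_{(j)}\|^2-\xi\|C_{(j)}\| .$$
At $C=\widetilde C$ the left side vanishes, so $\kappa\|\widetilde C_{(j)}\|\le\xi$. At $C=\widehat C$, if $\widehat C_{(j)}\neq0$, then (4) gives $\lambda/\|\widetilde C_{(j)}\|\le\xi$. Multiplying, a false selection forces $\kappa\lambda\le\xi^2$.

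*Step 2. For $C\in\mathcal N$ and $k\ne m$,*
$$P\big(\bar A_k\cap A_m(C)\big)\le cr\ell. \tag{9}$$
This quantifies the known fact that the boundaries of optimal cells carry no mass [6, Theorem 4.2]. Put $s=\|\bar C_k-\bar C_m\|$ and $\Delta(x)=\|x-\bar C_m\|^2-\|x-\bar C_k\|^2$. Because $G(\bar C)=0$, sending $\bar C_m$ far away and giving its cell to $\bar C_k$ raises the cost by at most $s^2$. Thus $s^2\ge\kappa$ by (U2).

For $t>0$, translate all rows of $\bar C$ by $t(\bar C_k-\bar C_m)/s^2$. With the old cells, the cost rises by $t^2/s^2$. Reassigning a point $x\in\bar A_k$ to center $m$ then saves $2t-\Delta(x)$. Optimality of $\bar C$ therefore gives
$$P\big(\bar A_k\cap\{\Delta\le t\}\big)\le t/s^2 .$$
Write $H=C-\bar C$. On $\bar A_k\cap A_m(C)$, expanding $\|x-C_m\|^2\le\|x-C_k\|^2$ gives
$$\Delta(x)\le2(H_m-H_k)^T\epsilon+2rs+r^2 .$$
By (U1), the right side exceeds $t=4Mr\ell+2rs+r^2$ with probability at most $2/n$. Since $t/s^2+2/n\le cr\ell$, (9) follows.

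*Step 3. Bounding $\xi$.* Apply (T4) to intersections of at most $2K$ half-spaces, with $\alpha=1/n$. Sauer's lemma gives $N\le(2n+1)^{2K(p+1)}$. With probability tending to one, all such sets satisfy
$$|P_nB-PB|\le c\big((\eta PB)^{1/2}+\eta\big). \tag{10}$$
By (U1), with probability at least $1-2p/n$ we also have $|X_{ij}|\le2M\ell$ for all $i$ and all $j>p_0$. Work on these two events.

For $B=\bar A_k\cap A_m(C)$ with $k\neq m$, write
$$x_j\mathbf 1_B=\int_0^\infty\big(\mathbf 1_{B\cap\{x_j>t\}}-\mathbf 1_{B\cap\{x_j<-t\}}\big)\,dt .$$
Using (9) and (10) for $t\le2M\ell$, and (U1) for larger $t$, gives
$$|(P_n-P)x_j\mathbf 1_B|\le c\ell\big((\eta r\ell)^{1/2}+\eta\big)+2Mn^{-2}\le c(\ell^3r\eta)^{1/2}.$$
The difference $\mathbf 1_{A_k(C)}-\mathbf 1_{\bar A_k}$ is a signed sum of $2K-2$ indicators of such sets $B$. Moreover, $|C_{kj}|\le r$ for $j>p_0$, so (10) gives $|C_{kj}(P_n-P)A_k(C)|\le cr\eta^{1/2}$. Altogether,
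$$\xi^2\le c(\zeta^2+\ell^3r\eta),\qquad\zeta=\max_{k,\ j>p_0}|(P_n-P)x_j\mathbf 1_{\bar A_k}| .$$

By (T3) and (5), $E\zeta^4\le cp/n^2=o(\lambda^2)$, so $\zeta^2=o_p(\lambda)$. Finally, $\lambda\ge p^{1/2}/n$ and $p\le n^{1/3}$ give
$$\frac{\ell^3r\eta}{\lambda}=\frac{\ell^5p^{3/2}}{n\lambda^{1/2}}\le\frac{\ell^5p^{5/4}}{n^{1/2}}\le\ell^5n^{-1/12}\to0 .$$
Hence $\xi^2=o_p(\lambda)$. □

**Proof of Corollary 1.** With probability tending to one, $\widehat C$ vanishes outside its first $p_0$ columns and $\|\widetilde C_{(j)}\|\ge\beta/2$ for all $j\le p_0$. Since $\lambda=o(n^{-1/2})$, comparing $\widehat C$ with $\bar C$ then gives
$$W_n(\widehat C)-W_n(\bar C)\le\frac{2\lambda p_0^{1/2}}{\beta}\|\widehat C-\bar C\|\le(p_0/n)^{1/2}\|\widehat C-\bar C\| .$$
For centers supported on these columns, differences of $W$ and of $W_n$ involve only the first $p_0$ variables, whose law therefore inherits (U2). Apply Steps 2 and 4 of the proof of Theorem 1 in dimension $p_0$, with $\delta=(p_0/n)^{1/2}$. □
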